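# Principal Component Analysis under Graph Total Variation: Statistical and Computational Limits on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the statistical–computational gap of sparse principal component analysis (PCA) persists when sparsity is replaced by bounded total variation on a graph. We answer this question on every weighted graph, up to logarithmic factors. One sequence of isoperimetric numbers determines the minimax rate, the sample size needed in polynomial time, and the trade-off between running time and sample size. Our estimator places a total-variation denoiser inside the power method, as in the graph-aligned SVD of Jung and Donnat. We show that this iteration amplifies a vanishingly small correlation, and we obtain its starting points by denoising the identity matrix. The polynomial-time threshold is optimal under the planted clique hypothesis, and the whole trade-off is matched by a bound for low-degree polynomials. If $k$ samples are statistically necessary, polynomial time requires about $k^2$ on grids, $k^{4/3}$ on a path, and only $k$ on some clustered graphs.

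## 1 Introduction

Consider $N$ independent signals recorded on the $n$ nodes of a known graph and stored as the columns of $X\in\mathbb R^{n\times N}$. In the spiked covariance model,

$$X=\sqrt\beta\,u g^\top+Z, \tag{1}$$

where $u$ is an unknown unit vector, $\beta>0$ is the spike strength, and $g$ and $Z$ have independent standard Gaussian entries. Each column has law $\mathcal N(0,I_n+\beta uu^\top)$. The goal is to estimate $u$ up to sign.

When $n\gg N$, this requires structure. A common choice is to bound the total variation of $u$ along the edges. Examples include:

1. *Ordered features.* Copy-number profiles are nearly piecewise constant along the genome, which motivates the fused-lasso matrix decomposition of Witten, Tibshirani and Hastie (2009).
2. *Images and meshes.* Total-variation PCA is used to extract contiguous regions from brain images (de Pierrefeu et al., 2018).

For a $k$-sparse component and $\beta\asymp1$, about $k$ samples suffice statistically, while polynomial time appears to require about $k^2$. Wang, Lou and Pananjady (2023) ask: "Does such a statistical-computational gap persist when additional structure is imposed in PCA?" We settle this question for total-variation constraints.

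**Prior works.** Sparse PCA is well understood (Johnstone and Lu, 2009; Ma, 2013). Its hardness follows from planted clique (Berthet and Rigollet, 2013; Gao, Ma and Zhou, 2017; Brennan and Bresler, 2019). Ding et al. (2019) and Holtzman, Soffer and Vilenchik (2020) trade time for samples by enumerating small seeds, and the former give matching low-degree bounds. Kumar et al. (2026) analyze a truncated power method without a warm start.

Beyond sparsity, Cai, Li and Ma (2021) bound the minimax risk of general constraint sets by metric entropy, using a nonconvex estimator. Wang, Lou and Pananjady (2023) treat unions of coordinate subspaces and give evidence that the gap persists for path- and tree-shaped supports. Total-variation balls are not of this form, and a general graph comes with no sparsifying basis. To our knowledge, the polynomial-time sample size was unknown even for total variation on a path.

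Our starting point comes from topic modeling. Jung and Donnat (2024) estimate graph-smooth singular vectors by alternating a power step with a total-variation denoising step. Their analysis begins within a constant angle of the target, and reaching that angle is the main difficulty in model (1). We use their iteration and their group penalty, but none of their theorems.

### Contributions

a. We turn the graph-aligned power iteration into an algorithm that needs no warm start. Its starting points come from applying the group total-variation denoiser to the identity matrix (Section 2).

b. On every graph, we give a sample size at which time $n^{O(D)}$ suffices to reach the minimax rate up to a factor $\log^2 n$ (Section 3.1).

c. We match this sample size, up to logarithms, with a planted clique reduction for polynomial time and a low-degree bound for larger $D$ (Section 3.2). Every gap exponent between $1$ and $2$ occurs (Section 3.3).

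### Notations

We write $[n]=\{1,\dots,n\}$ and $L=\log(en)$, with $n\ge2$. The Euclidean norm is $\|\cdot\|$. For a matrix $M$, $M_i$ is its $i$th row viewed as a vector, $\lambda_i(M)$ is its $i$th largest singular value, and $\|M\|_{21}=\sum_i\|M_i\|$. The loss is $\sin^2(a,u)=1-\langle a,u\rangle^2/\|a\|^2$. For nonempty $S\subseteq[n]$, let $f_S=\mathbf 1_S/\sqrt{|S|}$. The letters $c,C$ denote universal positive constants, which may change between lines unless they carry a subscript.

## 2 Graph-Aligned PCA

### 2.1 Assumptions

Let $\Gamma\in\mathbb R^{m\times n}$ have one row $w_e(\mathbf e_i-\mathbf e_j)^\top$ for each edge $e=(i,j)$, where $w_e>0$. We also allow one row $w_i\mathbf e_i^\top$ per node, so weighted $\ell_1$ and sparse fused-lasso constraints are included. Thus $m\le n^2$. We assume nothing about degrees or connectivity.

The *isoperimetric numbers* $t_1\le\dots\le t_n$ are

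$$t_k=\min_{S_1,\dots,S_k\text{ disjoint, nonempty}}\ \max_{j\le k}\|\Gamma f_{S_j}\|_1. \tag{2}$$

Without node rows, $\|\Gamma f_S\|_1$ is the weight of the cut around $S$ divided by $\sqrt{|S|}$.

**Assumption 1 (Bounded variation).** The parameters $\beta,V>0$ are known, and $u$ lies in
$$\mathcal U=\{u:\|u\|=1,\ \|\Gamma u\|_1\le V\}.$$

**Assumption 2 (Non-degeneracy).** $V\ge2t_2$. In particular, $\mathcal U$ contains two orthogonal vectors.

Both assumptions hold throughout. Put $\sigma^2=\min\{1,(1+\beta)/(N\beta^2)\}$. For increasing $\psi$, let
$$k[\psi]=\max\{k\in[n]:\psi(k)\,t_k\le V\}.$$
Three choices of $\psi$ govern the problem.

| Name of $k[\psi]$ | $\psi(k)$ | Role |
|---|---|---|
| $k_\star$ | $\sqrt k$ | statistical threshold |
| $k_D$, for integers $1\le D\le k_\star$ | $(kD)^{1/4}$ | threshold in time $n^{O(D)}$ |
| $d$ | $\sigma k$ | dimension in the minimax rate |

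Assumption 2 gives $k_\star,d\ge2$. Section A of the Appendix shows that

$$\max\{k_\star,\lfloor k_1/D\rfloor\}\le k_D\le 4k_\star^2/D, \tag{3}$$

$$\sigma^2d\le\sigma^2k_\star+\sqrt{2\sigma^2k_\star},\qquad \sigma^2d\ge\tfrac12\ \text{ if }\ \sigma^2k_\star\ge1. \tag{4}$$

### 2.2 Estimation procedure

**Graph-aligned power step.** Given a unit vector $a$ and a batch $X'$ of $N'$ columns, form

$$s=X'^\top a,\qquad y=\frac{X's-N'a}{\|s\|}. \tag{5}$$

A *step* applies a denoiser to $y$ and normalizes the result. A zero result is replaced by a fixed unit vector. Our main denoiser is

$$\mathsf T_\rho(y)=\arg\min_v\ \tfrac12\|y-v\|^2+5\rho\sqrt L\,\|\Gamma v\|_1 .$$

**Initialization.** We apply the matrix denoiser of Jung and Donnat to the identity:

$$A=\arg\min_{M\in\mathbb R^{n\times n}}\ \tfrac12\|I_n-M\|_F^2+\rho\|\Gamma M\|_{21}. \tag{6}$$

**Theorem 1.** *The solution $A$ of (6) and an optimal dual variable $R\in\mathbb R^{m\times n}$ satisfy*
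$$I_n=A+\Gamma^\top R,\qquad \|A\|_{op}\le1,\qquad \max_e\|R_e\|\le\rho .$$
*There is a universal constant $C_0$ such that $\rho\,t_k\ge C_0L^{3/2}$ implies $\|A\|_F^2\le120\,kL$.*

The proof is in Section B of the Appendix.

*Remark 1.* Hütter and Rigollet (2016), followed by Jung and Donnat, split $I_n=\Pi+\Gamma^\dagger\Gamma$, where $\Pi$ projects onto $\ker\Gamma$. Program (6) returns $A=\Pi$ for large $\rho$. Smaller values of $\rho$ give the intermediate splittings that we need. Since $u=A^\top u+R^\top\Gamma u$, either $A$ retains a constant part of $u$, or $u$ correlates with a short signed sum of rows of $R$.

**Choice of $\rho$.** The algorithm does not need the numbers $t_k$. Given $\psi$, try $\rho=C_0L^{3/2}\psi(j)/V$ for $j=1,2,\dots$, and stop at the first $j$ with $\|A\|_F^2\le120jL$. For each of our three choices of $\psi$, Section A shows that

$$\|A\|_F^2\le240\,k[\psi]L,\qquad \rho V\le2C_0L^{3/2}\psi(k[\psi]). \tag{7}$$

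Let $\rho_1,\rho_2,\rho_3$ be the values obtained for $k_D,k_\star,d$, respectively.

> **Algorithm 1: Seeded graph-aligned power iteration**
>
> **Input:** $X,\Gamma,V,\beta,D$.
>
> 1. Compute $\rho_1,\rho_2,\rho_3$, and the pair $(A,R)$ at $\rho_1$.
> 2. Let $T=\lceil C_TL\rceil$ for a large constant $C_T$. Split $X$ into batches $X^{(0)},\dots,X^{(T+2)}$ of $N_0=\lfloor N/(2T+6)\rfloor$ columns each, and a remainder.
> 3. Form two families of seeds, discarding zero vectors and normalizing the others.
>    - *Smooth seeds:* the first $T$ columns of $AX^{(0)}$. Their denoiser is $y\mapsto Ay$.
>    - *Edge seeds:* all sums $\pm R_{e_1}\pm\dots\pm R_{e_D}$, with repetitions allowed. Their denoiser is $\mathsf T_{\rho_1}$.
> 4. From each seed, take $T$ steps with its denoiser on $X^{(1)},\dots,X^{(T)}$. Then take one step with $\mathsf T_{\rho_2}$ on $X^{(T+1)}$.
> 5. Keep the resulting vector $a$ that maximizes $\|(X^{(T+2)})^\top a\|$.
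> 6. Take one step from $a$ with $\mathsf T_{\rho_3}$ on the remainder.
>
> **Output:** the resulting vector $\hat u$.

The algorithm uses $n^{O(D)}N$ arithmetic operations and solves $n^{O(D)}$ second-order cone programs of size polynomial in $n$. We work with real arithmetic and count each such program as polynomial time.

## 3 Theoretical results

### 3.1 Estimation of $u$

**Theorem 2.** *There is a universal constant $C_*$ with the following property. Let $1\le D\le k_\star$ and*

$$N\ge C_*L^8\max\Big\{1,\ \frac{k_\star}{\beta},\ \frac{k_D}{\beta^2}\Big\}. \tag{8}$$

*Then for every $u\in\mathcal U$, with probability at least $1-Cn^{-9}$, Algorithm 1 satisfies*
$$\sin^2(\hat u,u)\le CL^2\sigma^2d .$$

**Theorem 3.** *For all $N$ and $\beta$, and every estimator $\hat u$, there is $u\in\mathcal U$ such that, with probability at least $1/8$,*
$$\sin^2(\hat u,u)\ge\tfrac1{192}\min\{1,\sigma^2d\}.$$

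The proofs are in Sections C and D of the Appendix.

*Remark 2.* Take $\beta\le1$. By Theorem 3 and (4), consistent estimation is impossible when $N\beta^2\le k_\star$. By Theorem 2 with $D=k_\star$, together with (3) and (4), it is possible when $N\beta^2\ge CL^8k_\star$. With $D=1$, polynomial time suffices when $N\beta^2\ge CL^8k_1$. The running time affects the sample size at which the guarantee starts, but not the rate that follows.

### 3.2 Computational lower bounds

We use the planted clique hypothesis in its non-uniform form.

**Hypothesis (Planted clique).** Let $r=o(\sqrt M)$. Every randomized polynomial-time test, even with polynomial advice, has advantage $o(1)$ in distinguishing $G(M,1/2)$ from the same graph with a clique planted on $r$ uniformly chosen vertices.

**Theorem 4.** *Assume the planted clique hypothesis and fix $\delta>0$. Take any sequence of pairs $(\Gamma,V)$ with $k_1\ge n^\delta$. Let $N=o(k_1)$ and $\beta\le(\log k_1)^{-5}$. Then no randomized polynomial-time estimator with $\|\hat u\|=1$ satisfies*
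$$\inf_{u\in\mathcal U}\mathbb P\big(\langle\hat u,u\rangle^2\ge\delta\big)\ge\delta$$
*for infinitely many $n$.*

The theorem applies to every such graph sequence, so the graph is not chosen by the reduction. At $\beta=(\log k_1)^{-5}$, Theorems 2 and 4 show that the polynomial-time sample complexity is $k_1$ up to logarithms.

The next bound is unconditional. It covers all spike strengths and larger values of $D$.

**Theorem 5.** *Let $1\le D\le\min\{k_\star,N\}$ and $N\beta^2\le c\,k_D$. Let $\mathbb Q$ be the law of $Z$. There is a prior on $\mathcal U$ for which the resulting law $\mathbb P$ of $X$ satisfies*
$$(\mathbb E_{\mathbb P}p-\mathbb E_{\mathbb Q}p)^2\le C\,\frac{N\beta^2}{k_D}\operatorname{Var}_{\mathbb Q}(p)$$
*for every polynomial $p$ of degree at most $D$ in the entries of $X$.*

Both proofs are in Section D of the Appendix.

*Remark 3.* An accurate estimator yields a test, by measuring the variance along $\hat u$ on fresh samples. Degree $D$ is the usual proxy for time $n^{\tilde\Theta(D)}$ (Ding et al., 2019). Theorem 5 is thus evidence, rather than proof, that no algorithm improves the trade-off (8).

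*Remark 4.* For $\beta\le1$, the restriction $D\le N$ is automatic above the statistical threshold. It matters only for strong spikes with $N<k_\star$. In that regime, time $2^N\mathrm{poly}(n)$ already reaches the statistical threshold (Section C.3).

### 3.3 Results for particular graphs

All dimensions below are capped at $n$.

**Path.** Disjoint intervals give $t_k\le C\sqrt{k/n}$. Conversely, for $k\ge2$, the smallest of $k$ disjoint sets has at most $n/k$ nodes and at least one boundary edge. Hence $t_k\asymp\sqrt{k/n}$. Write $V=v/\sqrt n$, which corresponds to a function on $[0,1]$ with unit $L^2$ norm and variation $v$. Then
$$k_\star\asymp v,\qquad k_D\asymp v^{4/3}D^{-1/3},\qquad d\asymp(v/\sigma)^{2/3}.$$
For comparison, at $\beta\asymp1$ the guarantees for diagonal thresholding in the Haar basis require about $v^2$ samples (Johnstone and Lu, 2009; Ma, 2013).

**Grids of fixed dimension at least two, and bounded-degree expanders.** A set $S$ with $|S|\le n/2$ has at least a constant times $\sqrt{|S|}$ boundary edges. Singletons give the matching upper bound, so $t_k\asymp1$ for $k\ge2$. Then
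$$k_\star\asymp V^2,\qquad k_D\asymp V^4/D,\qquad d\asymp V/\sigma .$$
The full quadratic gap of sparse PCA persists. By (3), no graph has a larger gap.

**Chains of cliques.** Join $M\ge4$ cliques of size $M$ in a line by single edges, and take $V=2$. The cliques give $t_M\le2/\sqrt M$. Among $M+1$ disjoint sets, one contains at most half of every clique, so $t_{M+1}\ge M/2$. Hence $k_\star=k_1=M$, and there is no gap.

**Weighted $\ell_1$ balls.** For $\Gamma=\operatorname{diag}(i^a)$ with $a\ge0$, we have $t_k=k^a$. Therefore $k_1\asymp k_\star^{(4a+2)/(4a+1)}$, and the exponent ranges over $(1,2]$.

## 4 Conclusion

Under a total-variation constraint, the statistical threshold of PCA solves $t_k\sqrt k\approx V$, and the polynomial-time threshold solves $t_kk^{1/4}\approx V$. The growth of the isoperimetric numbers therefore decides whether the gap of sparse PCA persists, shrinks or disappears. The graph-aligned power iteration attains both thresholds, with only the number of seeds changing.

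Our results concern one spike with known $\beta$ and $V$, and the logarithmic factors have not been optimized. Principal subspaces and adaptation to these parameters are natural next questions.

---

# Appendix

## A Effective dimensions and the choice of $\rho$

*Proof of (3).* Since $D\le k_\star$, we have $(k_\star D)^{1/4}t_{k_\star}\le\sqrt{k_\star}\,t_{k_\star}\le V$. Also, every $k\le k_1/D$ satisfies $(kD)^{1/4}t_k\le k_1^{1/4}t_{k_1}\le V$. This proves the lower bound. The upper bound is clear if $k_D=k_\star$. Otherwise,
$$k_DD\le V^4/t_{k_\star+1}^4<(k_\star+1)^2\le4k_\star^2. \qquad\square$$

*Proof of (4).* If $d>k_\star$, then $\sigma d\le V/t_{k_\star+1}<\sqrt{2k_\star}$, which gives the first claim. If $\sigma^2k_\star\ge1$, then $k=\lfloor\sigma^{-2}\rfloor$ lies in $[k_\star]$ and satisfies $\sigma kt_k\le\sqrt k\,t_k\le V$. Thus $d\ge k\ge\sigma^{-2}/2$. $\square$

*Proof of (7).* If $k[\psi]<n$, then $j=k[\psi]+1$ satisfies $\psi(j)t_j>V$. By Theorem 1, the search stops no later than this $j$. If $k[\psi]=n$, it stops by $j=n$, because $\|A\|_F^2\le n$. In both cases $j\le2k[\psi]$, and we conclude using $\psi(2k)\le2\psi(k)$. $\square$

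## B Analysis of the initialization

The first lemma is a total-variation analogue of the higher-order Cheeger inequalities of Louis et al. (2012) and Lee, Oveis Gharan and Trevisan (2014). Rounding a spectral embedding along random directions is an idea from that literature.

**Lemma 1.** *Let $F\in\mathbb R^{n\times q}$ satisfy $F^\top F=I_q$. There are at least $q/120$ disjoint nonempty sets $S$ with*
$$\|\Gamma f_S\|_1\le C\sqrt L\,\|\Gamma F\|_{21}/q .$$

*Proof.* Write $F_i=r_i\theta_i$ with $r_i\ge0$ and $\|\theta_i\|=1$, so that $\sum_ir_i^2=q$. Choose $s\ge0$ with $\mathbb P(|\mathcal N(0,1)|>s)=1/q$. Standard Gaussian tail bounds give $s\le\sqrt{2\log q}$ and $qe^{-s^2/2}\le C(1+s)\le C\sqrt L$.

Draw independent $g_1,\dots,g_q\sim\mathcal N(0,I_q)$ and set $B_l=\{i:|\langle g_l,\theta_i\rangle|>s\}$. Let $h_l(i)=r_i$ if $i$ belongs to $B_l$ and to no other $B_{l'}$, and let $h_l(i)=0$ otherwise. The vectors $h_l$ are nonnegative, identically distributed and disjointly supported.

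**Lower bound on the norm.** We have $\mathbb E\|h_l\|^2=(1-1/q)^{q-1}\ge1/e$. Moreover $\|h_l\|^2\le W:=\sum_ir_i^2\mathbf 1\{i\in B_l\}$, and $\mathbb EW=1$.

The function $\mathbf 1\{|\cdot|>s\}$ is even, so its Hermite expansion contains only even degrees. The covariance of $\mathbf 1\{i\in B_l\}$ and $\mathbf 1\{j\in B_l\}$ is therefore at most $\langle\theta_i,\theta_j\rangle^2/q$. It follows that $\operatorname{Var}W\le\|FF^\top\|_F^2/q=1$, so $\mathbb E\|h_l\|^4\le2$. The Paley–Zygmund inequality gives
$$\mathbb P\big(\|h_l\|^2\ge1/(2e)\big)\ge1/(8e^2)>1/60 .$$

**Upper bound on the variation.** Take an edge $(i,j)$ with $r_i\ge r_j$. Then
$$\sum_l|h_l(i)-h_l(j)|\le(r_i-r_j)+2r_j\mathbf 1\{\text{some }B_l\text{ contains exactly one of }i,j\}.$$
If $q=1$, the indicator vanishes almost surely. Otherwise, let $\alpha\in[0,\pi]$ be the angle between $\theta_i$ and $\theta_j$. Along a great circle through them, $\langle g_l,\cdot\rangle$ equals $\varrho\cos(\varphi-\Phi)$, where $\mathbb P(\varrho>s)=e^{-s^2/2}$ and $\Phi$ is uniform and independent of $\varrho$.

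When $\varrho>s$, the absolute value equals $s$ at four uniformly distributed points. If $B_l$ separates $i$ from $j$, one of these points lies on the arc between $\theta_i$ and $\theta_j$. This has probability at most
$$(2\alpha/\pi)e^{-s^2/2}\le\|\theta_i-\theta_j\|e^{-s^2/2}.$$

The identity $\|F_i-F_j\|^2=(r_i-r_j)^2+r_ir_j\|\theta_i-\theta_j\|^2$ shows that both $r_i-r_j$ and $r_j\|\theta_i-\theta_j\|$ are at most $\|F_i-F_j\|$. For node rows we use $\sum_lh_l(i)\le r_i$. Summing over the rows of $\Gamma$ and using symmetry in $l$, we obtain
$$\mathbb E\|\Gamma h_l\|_1\le C\sqrt L\,\|\Gamma F\|_{21}/q .$$

**Extraction of the sets.** By Markov's inequality, with probability at least $1/120$ we have both $\|h_l\|^2\ge1/(2e)$ and $\|\Gamma h_l\|_1\le120\,\mathbb E\|\Gamma h_l\|_1$. Some outcome therefore has at least $q/120$ such indices $l$. For $h\ge0$, the coarea formula and Minkowski's inequality give
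$$\|\Gamma h\|_1=\int_0^\infty\|\Gamma\mathbf 1_{\{h>z\}}\|_1\,dz,\qquad \|h\|\le\int_0^\infty\|\mathbf 1_{\{h>z\}}\|\,dz .$$
So each such $h_l$ has a nonempty level set $S$ with $\|\Gamma f_S\|_1\le\|\Gamma h_l\|_1/\|h_l\|$. These sets are disjoint. $\square$

### Proof of Theorem 1

The optimality conditions of (6) are $I_n-A=\Gamma^\top R$, with $\|R_e\|\le\rho$ and $\langle R,\Gamma A\rangle=\rho\|\Gamma A\|_{21}$. Taking the inner product with $A$ gives

$$\tau:=\operatorname{tr}A=\|A\|_F^2+\rho\|\Gamma A\|_{21}. \tag{9}$$

Clipping the singular values of $A$ at $1$ multiplies $A$ on the right by a contraction, so it does not increase the penalty. It is also the Frobenius projection onto the operator-norm unit ball, which contains $I_n$, so it does not increase the loss. The minimizer is unique, hence $\|A\|_{op}\le1$.

For the last claim we may assume $\tau>0$. Let $q$ maximize $q\lambda_q(A)$. Since $\sum_{j\le n}1/j\le L$,
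$$\tau\le\sum_j\lambda_j(A)\le Lq\lambda_q(A)\le Lq .$$
Let $F$ contain the top $q$ left singular vectors of $A$. Then $F=AQ$ for a matrix $Q$ with $\|Q\|_{op}=1/\lambda_q(A)$. By (9),
$$\|\Gamma F\|_{21}\le\frac{\|\Gamma A\|_{21}}{\lambda_q(A)}\le\frac{\tau}{\rho\lambda_q(A)}\le\frac{Lq}{\rho}.$$
Lemma 1 yields at least $q/120$ disjoint sets with $\|\Gamma f_S\|_1\le CL^{3/2}/\rho$. If $C_0>C$, this is smaller than $t_k$, so there are fewer than $k$ of them. Thus $q<120k$ and $\|A\|_F^2\le\tau\le120kL$. $\square$

### Quality of the seeds

We measure progress by $x(a)=\|a\|^2/\langle a,u\rangle^2\in[1,\infty]$.

**Lemma 2.** *Let $(A,R)$ be as in Theorem 1, at level $\rho$.*

*(a) If $\langle Au,u\rangle\ge1/2$, then with probability at least $1-2^{-T}$ some smooth seed has $x\le C\big(1+\|A\|_F^2/(1+\beta)\big)$.*

*(b) Otherwise, some edge seed has $x\le16+4\rho^2V^2/D$.*

*Proof.* (a) Let $\xi$ be a column of $X^{(0)}$. The variable $\langle A\xi,u\rangle$ is centered Gaussian with variance $\|A^\top u\|^2+\beta\langle Au,u\rangle^2\ge(1+\beta)/4$. Its square is at least $(1+\beta)/64$ with probability at least $3/4$. By Markov's inequality, $\|A\xi\|^2\le4(\|A\|_F^2+\beta)$ with probability at least $3/4$. Each of the $T$ independent seeds therefore succeeds with probability at least $1/2$.

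(b) We use Maurey's sampling argument (Pisier, 1981). The vector $h=u-A^\top u=\sum_e(\Gamma u)_eR_e$ satisfies $\|h\|\le2$ and $\langle h,u\rangle>1/2$. Draw $e$ with probability proportional to $|(\Gamma u)_e|$ and put $Y=\|\Gamma u\|_1\operatorname{sign}((\Gamma u)_e)R_e$. The average $\bar Y$ of $D$ independent copies satisfies
$$\mathbb E\langle\bar Y,u\rangle>\tfrac12,\qquad \mathbb E\|\bar Y\|\le\sqrt{4+\rho^2V^2/D}.$$
Some realization thus has $\langle\bar Y,u\rangle>\|\bar Y\|/\big(2\sqrt{4+\rho^2V^2/D}\big)$. It is a nonzero multiple of an edge seed. $\square$

## C Analysis of the graph-aligned iteration

### C.1 Effect of one step

**Lemma 3.** *Let $a$ be a fixed unit vector with $x=x(a)$. Suppose $N'\ge CL$ and $N'\beta\ge CxL$ for a large enough $C$. Put $\nu=(x+\beta)/(N'\beta^2)$. The vector $y$ in (5) can be written as $y=\kappa u+\varepsilon+\zeta$, where $\varepsilon\sim\mathcal N(0,I_n)$ and, with probability at least $1-Ce^{-10L}$,*

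$$\kappa^2\ge1/(32\nu),\qquad\|\zeta\|\le C\sqrt L. \tag{10}$$

*Proof.* Write $X'=\sqrt\beta ug^\top+Z$, $\alpha=\langle a,u\rangle$ and $z=Z^\top a$. Then $s=\sqrt\beta\alpha g+z$. Let $P=I_n-aa^\top$, and let $\gamma$ be an independent standard Gaussian. The decomposition holds with
$$\kappa=\frac{\sqrt\beta\,g^\top s}{\|s\|},\qquad \varepsilon=\frac{PZs}{\|s\|}+\gamma a,\qquad \zeta=\Big(\frac{z^\top s-N'}{\|s\|}-\gamma\Big)a .$$
Since $PZ$ is independent of $(g,z)$, the vector $\varepsilon$ is standard Gaussian.

By Fact 1 in Section E, with the stated probability, $|\gamma|\le C\sqrt L$ and each of $|\|g\|^2-N'|$, $|\|z\|^2-N'|$ and $|g^\top z|$ is at most $C\sqrt{N'L}$. On this event, $\|s\|^2$ is within a factor $2$ of $(1+\beta\alpha^2)N'$, and $|z^\top s-N'|\le C(1+\sqrt\beta|\alpha|)\sqrt{N'L}$. This bounds $\zeta$.

Since $N'\beta\alpha^2\ge CL$, we also have $|g^\top s|\ge\sqrt\beta|\alpha|N'/4$. Hence
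$$\kappa^2\ge\frac{N'\beta^2\alpha^2}{32(1+\beta\alpha^2)}=\frac1{32\nu}. \qquad\square$$

Part (ii) of the next lemma is what removes the need for a warm start. It controls the correlation even when the error bound in part (i) exceeds $1$.

**Lemma 4.** *Let $(A,R)$ be as in Theorem 1 at level $\rho$, with $\|A\|_F^2\le240kL$ and $k\ge1$. Let $y=\kappa u+\varepsilon+\zeta$ with $\varepsilon\sim\mathcal N(0,I_n)$. There are universal constants $c_1>0$ and $C_1\ge1$ such that, outside an event of probability $Ce^{-10L}$, condition (10) implies:*

*(i) $\sin^2(\mathsf T_\rho(y),u)\le C\big(\nu kL+\rho V\sqrt{\nu L}\big)$.*

*(ii) If $\nu L(1+\rho^2V^2)\le c_1$, then $x(\mathsf T_\rho(y))\le C_1(1+\nu kL)$.*

*(iii) If $\nu L\le c_1$ and $\langle Au,u\rangle\ge1/2$, then $x(Ay)\le C_1(1+\nu kL)$.*

*Proof.* Replacing $u$ by $-u$ if needed, assume $\kappa>0$. Put $\lambda=5\rho\sqrt L$, $b=R\varepsilon$ and $\eta=A\varepsilon+\zeta$. Theorem 1 gives $y=\kappa u+\eta+\Gamma^\top b$. By Gaussian tail bounds and Fact 1, outside an event of probability $Ce^{-10L}$,
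$$\|b\|_\infty\le\lambda,\qquad\|A\varepsilon\|\le C\sqrt{kL},\qquad|\langle\varepsilon,u\rangle|+|\langle A\varepsilon,u\rangle|\le C\sqrt L .$$
In particular, $\|\eta\|^2\le CkL$.

Let $v=\mathsf T_\rho(y)$. By optimality, $y-v=\Gamma^\top w$ with $\|w\|_\infty\le\lambda$ and $\langle w,\Gamma v\rangle=\lambda\|\Gamma v\|_1$. Thus $\langle b-w,\Gamma v\rangle\le0$, and $\Delta=v-\kappa u$ satisfies
$$\|\Delta\|^2=\langle\eta,\Delta\rangle+\langle b-w,\Gamma v\rangle-\kappa\langle b-w,\Gamma u\rangle\le\|\eta\|\|\Delta\|+2\lambda\kappa V .$$
It follows that $\|\Delta\|^2\le\|\eta\|^2+4\lambda\kappa V$. Part (i) follows from $\sin^2(v,u)\le\|\Delta\|^2/\kappa^2$. If $v=0$, this ratio equals $1$, so the bound holds for any replacement vector.

Under the condition of (ii), with $c_1$ small, $C\sqrt L+\lambda V\le\kappa/2$. Hence
$$\langle v,u\rangle=\langle y,u\rangle-\langle w,\Gamma u\rangle\ge\kappa-C\sqrt L-\lambda V\ge\kappa/2 .$$
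Also $\|v\|^2\le2\kappa^2+2\|\Delta\|^2\le6\kappa^2+2\|\eta\|^2$. Therefore $x(v)\le24+8\|\eta\|^2/\kappa^2$, which proves (ii).

For (iii), we have $\langle Ay,u\rangle\ge\kappa/2-C\sqrt L\ge\kappa/4$ and $\|Ay\|\le\kappa+C\sqrt{kL}$. $\square$

### C.2 Proof of Theorem 2

Write $k=k_D$ and $\sigma_0^2=(1+\beta)/(N_0\beta^2)$. We fix $C_T$ first, then a large constant $K$, and finally $C_*$, so that (8) implies

$$N_0\ge KL^7\max\{1,\ k_\star/\beta,\ k/\beta^2\}. \tag{11}$$

The constants $C$ below do not depend on $K$. By (3), (7) and (11),

$$\sigma_0^2k_\star\le\frac2{KL^7},\qquad 1+\rho_1^2V^2\le CL^3\sqrt{kD}\le CL^3k_\star,\qquad 1+\rho_2^2V^2\le CL^3k_\star. \tag{12}$$

**The good seed.** We follow the seed supplied by Lemma 2. Let $x_t$ be its value of $x$ after $t$ steps, and put $\nu_t=(x_t+\beta)/(N_0\beta^2)$. Each batch is independent of the iterate to which it is applied, so Lemmas 3 and 4 apply conditionally on earlier batches. Since $k\ge D$, Lemma 2 gives
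$$x_0\le C\Big(1+\frac{kL}{1+\beta}\Big)\ \text{ in case (a)},\qquad x_0\le CL^3\sqrt{k/D}\le CL^3k_\star\ \text{ in case (b)}.$$

**Contraction.** Put $\bar x=2C_1\big(1+kL/(N_0\beta)\big)$. From (11) and $k\le4k_\star^2$ we get $\bar x\le C\min\{1+\beta,k_\star\}$. We prove by induction that

$$x_t\le2^{-t}x_0+\bar x\qquad(0\le t\le T). \tag{13}$$

Suppose (13) holds at time $t$. In both cases,
$$\frac{x_tL}{N_0\beta}\le C\Big(\frac{L^4k_\star}{N_0\beta}+\frac{L^2k}{N_0\beta^2}\Big)\le\frac CK,$$
so Lemma 3 applies. Moreover, $\nu_t\le x_0/(N_0\beta^2)+C\sigma_0^2$. In case (a), this gives
$$\nu_tL\le\frac{CL^2k}{N_0\beta^2}+C\sigma_0^2L\le\frac CK .$$
In case (b), using (12), it gives
$$\nu_tL(1+\rho_1^2V^2)\le\frac{CL^7k}{N_0\beta^2}+CL^4\sigma_0^2k_\star\le\frac CK .$$
For large $K$, Lemma 4(iii) applies in case (a) and Lemma 4(ii) applies in case (b). Either way,
$$x_{t+1}\le C_1(1+\nu_tkL)=\frac{\bar x}2+\frac{C_1kL}{N_0\beta^2}\,x_t\le\frac{\bar x+x_t}2 .$$
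This proves (13).

**Constant correlation.** Since $x_0\le CnL^3$, a large enough $C_T$ ensures $2^{-T}x_0\le1$ and $2^{-T}\le e^{-10L}$. Then $x_T\le C\min\{1+\beta,k_\star\}$ and $\nu_T\le C\sigma_0^2$. By (11) and (12), Lemmas 3 and 4(ii) apply to the step with $\rho_2$, with $k_\star$ in place of $k$. We obtain
$$x_{T+1}\le C_1(1+C\sigma_0^2k_\star L)\le2C_1 .$$

**Selection.** There are at most $T+(2m)^D\le e^{CDL}$ candidates, all independent of $X^{(T+2)}=\sqrt\beta ug^\top+Z$. For a candidate $a$, put $z_a=Z^\top a$. Then
$$\|(X^{(T+2)})^\top a\|^2-N_0=\beta\|g\|^2\langle a,u\rangle^2+2\sqrt\beta\langle a,u\rangle g^\top z_a+(\|z_a\|^2-N_0).$$
With probability at least $1-Ce^{-10L}$, we have $\|g\|^2\in[N_0/2,2N_0]$ and, for all candidates,
$$|g^\top z_a|\le C\sqrt{N_0DL},\qquad|\|z_a\|^2-N_0|\le C\big(\sqrt{N_0DL}+DL\big).$$
After division by $\beta\|g\|^2$, the last two terms in the expansion total at most
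$$C\big(\sqrt{\sigma_0^2DL}+\sigma_0^2DL\big)\le C/\sqrt K$$
in absolute value, because $D\le k_\star$. The selected vector therefore has $\langle a,u\rangle^2\ge1/(4C_1)$.

**Final step.** The remainder has at least $N/2$ columns, so Lemma 3 applies with $\nu\le C\sigma^2$. By (7), $\rho_3V\le CL^{3/2}\sigma d$. Lemma 4(i), with $d$ in place of $k$, gives
$$\sin^2(\hat u,u)\le C\big(\sigma^2dL+L^{3/2}\sigma d\cdot\sigma\sqrt L\big)\le CL^2\sigma^2d .$$
The total failure probability is at most $CTe^{-10L}\le Cn^{-9}$. $\square$

### C.3 Very strong spikes

We justify Remark 4. Suppose $C_*L^8\max\{1,k_\star/\beta\}\le N\le k_\star$, so that $\beta\ge C_*L^8$. Replace Steps 3 and 4 by the normalized candidates $\mathsf T_{\rho_2}(X^{(0)}s/\sqrt{N_0})$, for $s\in\{\pm1\}^{N_0}$.

For $s=\operatorname{sign}(g)$, the input is $\kappa u+\varepsilon$ with $\kappa^2=\beta\|g\|_1^2/N_0$. Thus (10) holds with $\nu=1/(N_0\beta)$, except with probability $e^{-cN_0}$. Lemma 4(ii) shows that this candidate has $x\le2C_1$. In the selection step, $N_0$ replaces $DL$, and the error is at most $C/\sqrt\beta$. The final step is unchanged, so the conclusion of Theorem 2 holds.

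## D Analysis of the lower bounds

### Proof of Theorem 3

Let $u_0=f_S$ attain $t_1\le V/2$, let $S_1,\dots,S_d$ attain $t_d$, and put $q=\lfloor d/2\rfloor\ge d/3$. For each $j\le q$, choose a unit vector $v_j\perp u_0$ in the span of $f_{S_{2j-1}}$ and $f_{S_{2j}}$. These vectors are orthonormal, and $\|\Gamma v_j\|_1\le\sqrt2\,t_d$.

Let $\epsilon=\frac12\min\{\sigma,q^{-1/2}\}$ and define
$$u_\omega=\sqrt{1-q\epsilon^2}\,u_0+\epsilon\sum_{j\le q}\omega_jv_j,\qquad\omega\in\{\pm1\}^q .$$
Then $\|\Gamma u_\omega\|_1\le V/2+\sqrt2\,\sigma dt_d/4\le V$, so $u_\omega\in\mathcal U$.

If $\omega$ and $\omega'$ are at Hamming distance $H$, then $\langle u_\omega,u_{\omega'}\rangle=1-2\epsilon^2H\ge1/2$. Hence
$$2\epsilon^2H\le\sin^2(u_\omega,u_{\omega'})\le4\epsilon^2H .$$
The Kullback–Leibler divergence between the two data laws is $\frac{N\beta^2}{2(1+\beta)}\sin^2(u_\omega,u_{\omega'})$, which is at most $1/2$ when $H=1$.

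By Pinsker's inequality and Assouad's lemma, every estimator $\hat\omega$ has $\mathbb E_\omega H(\hat\omega,\omega)\ge q/4$ for some $\omega$. Since $H\le q$, it follows that $H(\hat\omega,\omega)\ge q/8$ with probability at least $1/8$.

Take $u_{\hat\omega}$ closest to $\hat u$ in the metric $\sin$. On this event, the triangle inequality gives
$$\sin^2(\hat u,u_\omega)\ge\tfrac14\sin^2(u_{\hat\omega},u_\omega)\ge\frac{\epsilon^2q}{16}\ge\frac{\min\{1,\sigma^2d\}}{192}. \qquad\square$$

### Embedding sparse PCA in the graph

Let $k=k_D$, let $S_1,\dots,S_k$ attain $t_k$, and put $F=[f_{S_1},\dots,f_{S_k}]$, so that $F^\top F=I_k$. If a unit vector $\theta\in\mathbb R^k$ has at most $\sqrt{kD}$ nonzero entries, then

$$\|\Gamma F\theta\|_1\le t_k\|\theta\|_1\le t_k(kD)^{1/4}\le V. \tag{14}$$

Thus $F\theta\in\mathcal U$. If $Y\in\mathbb R^{k\times N}$ follows model (1) with spike $\theta$, and $Z'$ is fresh Gaussian noise, then

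$$X=FY+(I_n-FF^\top)Z' \tag{15}$$

follows model (1) with spike $F\theta$.

### Proof of Theorem 4

We combine (15) with the Gaussianization of Ma and Wu (2015) and the random rotation of Brennan, Bresler and Huleihel (2018). Suppose that such an estimator exists. Put $k=k_1$ and $r=\lfloor\sqrt k/\log k\rfloor$. The model parameters and the sets defining $F$ are given as advice.

Take a planted clique instance with $3k$ vertices and clique size $r$. Split its vertices into equal parts $P_0,P_1,P_2$. Under the alternative, the clique meets them in sets $Q_0,Q_1,Q_2$, each of size at least $r/4$ with probability $1-o(1)$.

For every integer $q\in[r^2/16,r^2]$, do the following with $\mu=\sqrt{\beta k/q}=O((\log k)^{-3/2})$.

1. Let $\varphi$ be the standard Gaussian density, and let $p_1$ be the density of $\mathcal N(\mu,1)$ conditioned on $[\mu-\log k,\mu+\log k]$. Since $\mu\log k\to0$, we have $p_1\le2\varphi$ for large $k$. Form a matrix $W$ indexed by $P_0\times P_1$, drawing each entry from $p_1$ for an edge and from $2\varphi-p_1$ for a non-edge.
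2. Multiply $W$ on the right by a Haar orthogonal matrix, and keep the first $N$ columns as $Y$.
3. Apply (15), run the estimator, and set $\hat\theta_q=F^\top\hat u$. Note that $\|\hat\theta_q\|\le1$.

For $j\in P_2$, let $b_j\in\{\pm1\}^k$ record the edges from $j$ to $P_0$. Declare a clique if $|\langle\hat\theta_q,b_j\rangle|\ge\log k$ for some $q$ and $j$.

**Under the null.** The vectors $b_j$ are uniform and independent of all the $\hat\theta_q$. By Hoeffding's inequality, the test declares a clique with probability at most $2k^2e^{-(\log k)^2/2}=o(1)$.

**Under the alternative.** Condition on the clique and take $q=|Q_0||Q_1|$. Entries of $W$ outside $Q_0\times Q_1$ are exactly standard Gaussian. Hence $W$ is within total variation distance $r^2e^{-(\log k)^2/2}=o(1)$ of $\mu\mathbf 1_{Q_0}\mathbf 1_{Q_1}^\top+Z$.

After the rotation, the latter matrix becomes $\sqrt{\beta k}\,\theta w^\top+\tilde Z$. Here $\theta=\mathbf 1_{Q_0}/\sqrt{|Q_0|}$, the vector $w$ is uniform on the sphere, and $\tilde Z$ is independent Gaussian noise. By Fact 2 and $N=o(k)$, the law of $Y$ is within $o(1)$ of model (1) with spike $\theta$.

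By (14), $F\theta\in\mathcal U$, so $\langle\hat\theta_q,\theta\rangle^2\ge\delta$ with probability at least $\delta-o(1)$. For $j\in Q_2$, the quantity $\langle\hat\theta_q,b_j\rangle$ equals $\sqrt{|Q_0|}\langle\hat\theta_q,\theta\rangle$ plus a centered term of variance at most $1$. Since $\sqrt r\gg\log k$, the test declares a clique with probability at least $\delta-o(1)$. This contradicts the hypothesis. $\square$

### Proof of Theorem 5

The calculation follows that of Ding et al. (2019) for sparse PCA. Let $k=k_D\ge D$ and $r=\lfloor\sqrt{kD}\rfloor\le k$. Take $r$ disjoint blocks in $[k]$, each of size $b=\lfloor k/r\rfloor$. In each block, give $\theta$ one entry $\pm r^{-1/2}$, with uniform position and sign. By (14), $u=F\theta$ lies in $\mathcal U$.

For independent draws $u,u'$, the variable $r\langle u,u'\rangle$ is a sum of $r$ independent symmetric variables in $\{0,\pm1\}$, each of variance $1/b$. We have $rb\ge k/2$ and $r^2\ge kD/4$. Integrating Bernstein's inequality gives, for $1\le j\le D/2$,
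$$\mathbb E\langle u,u'\rangle^{2j}\le\Big(\frac{Cj}{rb}+\frac{Cj^2}{r^2}\Big)^j\le\Big(\frac{Cj}k\Big)^j .$$
Since $j\le N/2$, we also have $\binom{N/2+j-1}{j}\le(eN/j)^j$. The sum in Fact 3 is therefore at most $\sum_{j\ge1}(CN\beta^2/k)^j$. For small enough $c$, this is at most $2CN\beta^2/k$. $\square$

## E Auxiliary results

**Fact 1 (Gaussian concentration; Vershynin, 2018).** Let $g,z$ be independent standard Gaussian vectors in $\mathbb R^q$, let $A$ be a fixed matrix, and let $t\ge1$. With probability at least $1-Ce^{-t}$,
$$|\|g\|^2-q|+|g^\top z|\le C(\sqrt{qt}+t),\qquad\|Ag\|\le\|A\|_F+\sqrt{2t}\,\|A\|_{op}.$$

**Fact 2 (Diaconis and Freedman, 1987).** Let $w$ be uniform on the unit sphere of $\mathbb R^k$, and let $N\le k-4$. The first $N$ coordinates of $\sqrt k\,w$ are within total variation distance $2(N+3)/(k-N-3)$ of $\mathcal N(0,I_N)$.

**Fact 3 (Bandeira, Kunisky and Wein, 2020).** Let $\mathbb P$ be the law of (1) under a prior on unit vectors, and let $\mathbb Q$ be the law of $Z$. For independent draws $u,u'$ from the prior,
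$$\sup_{1\le\deg p\le D}\frac{(\mathbb E_{\mathbb P}p-\mathbb E_{\mathbb Q}p)^2}{\operatorname{Var}_{\mathbb Q}(p)}=\sum_{j=1}^{\lfloor D/2\rfloor}\binom{N/2+j-1}{j}\beta^{2j}\,\mathbb E\langle u,u'\rangle^{2j}.$$
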